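# Short Proofs for Two-layer Threshold Networks for $n$-bit Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta and Poonacha showed that two layers of threshold gates can add two $n$-bit numbers. Their first layer has $2n$ gates if the inputs enter that layer only, and $n$ gates if the inputs enter both layers. They established the optimality of both counts for $n=2$ by computer search. We prove their theorem on the $2n$-gate construction by a short identity, and replace each search by a short argument. The argument for inputs entering both layers works for every $n$, which proves one of their two optimality conjectures. For inputs entering the first layer only, we obtain a lower bound of $n+2$ first-layer gates for $n\ge2$. This is tight at $n=2$, and the conjectured bound $2n$ is left open for $n\ge3$.

## 1 Introduction

With gates of bounded fan-in, the delay of an adder grows with the word length. With threshold gates of unrestricted fan-in and weights, two layers suffice. Gupta and Poonacha [1] gave three such adders, A1, A2 and A3, having $3n-1$, $2n$ and $n$ first-layer gates respectively, and $n$ second-layer gates each. Only A3 feeds the inputs to the second layer. The same network as A3 appears as the depth-two adder of Ramos and Bohórquez [2]; see also [3].

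The main theorem of [1] is the one underlying A2. Its proof there uses a two-sided estimate, a division into cases, and the inspection of a partially labelled cube. The optimality results for two-bit addition are much more laborious. They start from a list of the 1882 threshold functions of four variables. For A2, the triples of these functions, up to complementation, are then tested by linear programming. We know of no earlier proof of these optimality results that avoids computation.

Here each of the three results rests on one observation, and no table or enumeration is needed.

- A2 is correct because its two first-layer gates in column $j$ add up to $a_j+b_j$.
- A2 is optimal for two bits because two chains cannot cover seven vertices of the three-dimensional cube.
- A3 is optimal for all $n$ because fixing the sum modulo $2^n$ leaves each input bit with average $1/2$.

The architectures are verified in §2 and extended to other operations in §3. The lower bounds are proved in §4, and §5 states what remains open.

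## 2 Derivation of the Architectures

Let $f_\theta(z)$ be $1$ if $z\ge\theta$ and $0$ otherwise. A threshold gate applies some $f_\theta$ to a real weighted sum of its inputs. Let $A=\sum_{i<n}a_i2^i$ and $B=\sum_{i<n}b_i2^i$, and let $s_0,\dots,s_n$ be the bits of $A+B$. For $0\le j<n$ put

$$K_j=\sum_{i=0}^{j}(a_i+b_i)2^i,\qquad c_j=\lfloor K_j/2^{j+1}\rfloor ,$$

and set $K_{-1}=c_{-1}=0$. Thus $c_j$ is the carry out of column $j$. The bound $K_j<2^{j+2}$ and the usual rule for adding a column give, respectively,

$$c_j=f_{2^{j+1}}(K_j), \tag{1}$$

$$a_j+b_j+c_{j-1}=s_j+2c_j. \tag{2}$$

By (1), each carry is a single first-layer gate. In particular, the top bit $s_n=c_{n-1}$ is read from the first layer. All three architectures below are those of [1].

### 2.1 Architecture 1 (A1)

The bit $s_j$ is the parity of $\lfloor K_j/2^j\rfloor\in\{0,1,2,3\}$. Hence, as in [1],

$$s_j=f_{2^j}(K_j)-f_{2\cdot2^j}(K_j)+f_{3\cdot2^j}(K_j).$$

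The last gate is identically zero for $j=0$, so $3n-1$ first-layer gates suffice.

### 2.2 Architecture 2 (A2)

To use (2) without access to the inputs, the second layer needs the value $a_j+b_j$. It already has $c_j$, and it turns out that one more gate supplies the difference. The following is Theorem 1 of [1], with the endpoint $\theta=1$ included and with part (b) stated as an exact identity.

**Theorem 1.** *Let $0\le j<n$, $0<\theta\le1$ and $X_j=(a_j+b_j)2^j-\sum_{i<j}(a_i+b_i)2^i$. Then:*

*(a) $f_\theta(X_j)=f_1(a_j+b_j-c_{j-1})$.*

*(b) $s_j=c_{j-1}+f_\theta(X_j)-c_j$. In particular, $s_j$ is a threshold function of $c_{j-1}$, $c_j$ and $f_\theta(X_j)$.*

**Proof.** Write $t=a_j+b_j$ and $c=c_{j-1}=\lfloor K_{j-1}/2^j\rfloor$.

(a): Since $X_j$ and $t$ are integers,

$$X_j\ge\theta\iff X_j>0\iff t>K_{j-1}/2^j\iff t\ge 1+c.$$

(b): By (a), $f_\theta(X_j)=f_{1+c}(t)$, and by (2), $c_j=f_{2-c}(t)$. The thresholds $1+c$ and $2-c$ are $1$ and $2$ in some order, so

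$$f_\theta(X_j)+c_j=f_1(t)+f_2(t)=t.$$

Substituting this for $a_j+b_j$ in (2) gives (b). ∎

The $2n$ gates $c_j$ and $f_\theta(X_j)$ therefore form the first layer of an adder. The function in (a) is the majority of $a_j$, $b_j$ and $1-c_{j-1}$, which is also the auxiliary gate in the well-known full adder made of three majority gates [4].

### 2.3 Architecture 3 (A3)

If the second layer also receives the inputs, then (2) gives $s_j=a_j+b_j+c_{j-1}-2c_j$ directly. The first layer consists of the $n$ gates (1).

## 3 Extension to multiple addition and multiplication

For completeness we verify the extensions announced in the abstract of [1]. For $k\ge2$ numbers of $n$ bits, let $t_j$ be the sum of the input bits in column $j$. Put $K_j=\sum_{i\le j}t_i2^i$ and define $c_j$ as before. Since $K_j<k2^{j+1}$, for $0\le j<n$ we have

$$s_j=\sum_{r=1}^{2k-1}(-1)^{r+1}f_{r2^j}(K_j),\qquad c_j=\sum_{r=1}^{k-1}f_{r2^{j+1}}(K_j).$$

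The first formula extends A1, with $(2k-1)n$ first-layer gates. The second, together with $s_j=t_j+c_{j-1}-2c_j$, extends A3, with $(k-1)n$ first-layer gates.

At most $\lceil\log_2k\rceil$ higher bits remain, and each is a function $F$ of $c=c_{n-1}\in\{0,\dots,k-1\}$. We have

$$F(c)=F(0)+\sum_{r=1}^{k-1}\bigl(F(r)-F(r-1)\bigr)f_r(c),$$

and both networks already contain the gates $f_r(c)=f_{r2^n}(K_{n-1})$. So two layers and $O(kn)$ gates suffice.

To multiply $A$ by $B$, form the $n^2$ products $a_ib_j=f_2(a_i+b_j)$ in one layer, and then add the $n$ shifted rows as above. This takes three layers and $O(n^2)$ gates.

## 4 On the optimality of the architectures

For $j<n$, the bit $s_j$ becomes $a_j\oplus b_j$ when the other inputs are zero. It is therefore not a threshold function of the inputs, and it needs a second-layer gate of its own. Since A2 and A3 have exactly $n$ second-layer gates, only the size of the first layer is in question. Weights and thresholds are arbitrary real numbers throughout.

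### 4.1 Architecture 2

We use the classical fact that a threshold gate is nondecreasing or nonincreasing in each input. For another use of monotonicity to bound the size of a first layer, see [5, Proposition E.2].

**Theorem 2.** *Let $n\ge2$. A threshold network that computes all $n+1$ bits of $A+B$, with inputs fed to the first layer only, has at least $n+2$ first-layer gates. In particular, A2 is optimal among such two-layer networks for $n=2$.*

**Proof.** Suppose that $m=n+1\ge3$ gates suffice, adding constant gates if there are fewer. Call their output vector in $\{0,1\}^m$ the *pattern* of the input. The pattern determines the sum. This remains true if some gates are complemented, so we may assume that every gate is nondecreasing in $a_0$.

There are $2^m-1$ possible sums, namely $0,\dots,2^m-2$, and only $2^m$ patterns. Hence at most one sum has more than one pattern.

For each $v=0,\dots,2^m-3$, choose an input with $a_0=0$ and sum $v$, and raise $a_0$ to $1$. This gives a step from a pattern of $v$ to a pattern of $v+1$, increasing in the coordinatewise order. Consecutive steps share an endpoint unless the sum between them has more than one pattern. The steps therefore join into at most two chains. These chains contain a pattern of every sum, so they miss at most one point of $\{0,1\}^m$.

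But a chain contains at most one of the $m$ points with a single $1$, and at most one of the $m$ points with a single $0$. As $m\ge3$, two chains miss a point of each kind, and these two points are distinct. This is a contradiction. ∎

### 4.2 Architecture 3

The proof combines two standard ideas. One is to choose a sign pattern from a linear dependence, as in Dudley's bound on the Vapnik–Chervonenkis dimension [6]. The other is that sets with the same centroid cannot be strictly separated by a hyperplane, an idea familiar in threshold logic from Chow [7].

**Theorem 3.** *Let $n\ge1$. A two-layer threshold network that computes $s_0,\dots,s_{n-1}$ has at least $n$ first-layer gates, even if the inputs are fed to both layers. Hence A3 is optimal among two-layer networks for every $n$.*

**Proof.** Let $x$ be the vector of input bits and $h(x)\in\{0,1\}^m$ the output of the first layer. For the gate computing $s_j$, write the weighted sum minus the threshold as

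$$\varphi_j(x)=u_j\cdot h(x)+\ell_j(x),$$

where $u_j\in\mathbb R^m$ and $\ell_j$ is affine. After lowering the thresholds slightly, we have $\varphi_j>0$ when $s_j=1$ and $\varphi_j<0$ when $s_j=0$.

Suppose $m<n$. Then $\sum_j\lambda_ju_j=0$ for some reals $\lambda_0,\dots,\lambda_{n-1}$, not all zero, so $L=\sum_j\lambda_j\varphi_j$ is an affine function of $x$. Let $R$ be the $n$-bit number whose bit $j$ is $1$ exactly when $\lambda_j>0$, and let $R'$ be its bitwise complement. Comparing signs term by term gives

$$L>0\ \text{ if } A+B\equiv R,\qquad L<0\ \text{ if } A+B\equiv R'\pmod{2^n}.$$

Among the pairs $(A,B)$ with a given sum modulo $2^n$, each value of $A$ occurs once, and so does each value of $B$. Every input bit thus has average $1/2$ over these pairs. So $L$ has the same average, $L(\tfrac12,\dots,\tfrac12)$, on both sets, a contradiction. ∎

**Remark.** In [1] it is proposed to reach Theorem 3 through an auxiliary statement, Conjecture 1 there. It says that a non-threshold function of $x_1,\dots,x_n$ cannot be a threshold function of $x_1,\dots,x_{n+1}$ and one threshold gate having a prime implicant that involves $x_{n+1}$. That statement fails for $n=3$. The gate $g=f_5(2x_1+2x_2+x_3+x_4)$ has the prime implicant $x_1x_2x_4$, and yet

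$$x_3(x_1\oplus x_2)=f_3(x_1+x_2+2x_3-2g).$$

## 5 Conclusions

The theorem behind A2 reduces to the identity $f_{1+c}(t)+f_{2-c}(t)=t$ for $c\in\{0,1\}$ and $t\in\{0,1,2\}$. The two computer searches of [1] are replaced by a count of chains and an average over a residue class. The latter also shows that, when the inputs may enter both layers, the smallest two-layer threshold adder has exactly $2n$ gates in total.

When the inputs enter the first layer only and $n\ge2$, the smallest first layer of a two-layer adder has between $n+2$ and $2n$ gates. We have not determined whether $2n$ is necessary for $n\ge3$, as conjectured in [1]. The first case left open is whether five first-layer gates suffice for three-bit addition.
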